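# Majority Votes, Sunflowers, and Concept Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concept learning, queries, majority vote, sunflowers, Littlestone dimension

**Abstract.** Angluin (1988) gives two general methods for learning with queries: the majority vote for upper bounds, and the sunflower adversary for lower bounds. We ask how close each comes to the truth when the hypotheses may be given unequal weights. If a finite class can be learned from $d$ counterexamples, then one fixed list of hypotheses makes the majority vote learn it from fewer than $4d\log(12d)$. In general this list must include sets outside the class. For concepts with at most $w$ elements, weighted sunflowers determine the number of membership queries to within a factor of about $w$, which is best possible. Unweighted sunflowers do not: a class with no sunflower of three sets can require $\Omega(w^{3/2}/\log^2 w)$ queries.

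## 1. Introduction

Angluin (1988, Section 2.5) observes that a simple algorithm for $k$-CNF formulas carries out the majority vote of Barzdin and Freivald (1972). The voters in that argument are formulas, so a concept with many descriptions has many votes. This suggests a question about both of the general methods in her paper. *How close to optimal is each method if we may choose the weights of the hypotheses, and are the weights needed?*

Throughout, $U$ is a finite universal set and $C$ is a class of $N\ge2$ subsets of $U$. Algorithms are deterministic and must exactly identify an unknown $L_*\in C$, whatever counterexamples are returned. Logarithms are to the base 2. The objects we study are the following.

- *Indexings.* An indexing for $C$ is a finite list of subsets of $U$, possibly with repetitions, that includes every member of $C$. It is *proper* if it includes no other set.
- *The majority vote.* This algorithm retains the entries of the list that agree with all counterexamples so far. Its next equivalence query is the set of elements that lie in more than half of those entries.
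- *Sunflowers.* A sunflower is a collection of distinct concepts whose pairwise intersections all equal one set, the *core*. A sunflower of $s$ concepts forces $s-1$ membership queries (Angluin, 1988, Lemma 1).

Section 2 treats the majority vote, and Section 3 treats sunflowers. Section 4 summarizes the answers and states the gaps that remain.

### 1.1 An example: Groups of unequal size

Take $k\ge2$ disjoint groups of people, of sizes $1,2,4,\ldots,2^{k-1}$. Let $U$ have an element for each person and an element for each group. A concept consists of a person and that person's group.

If every concept is listed once, the largest remaining group always has a majority. When the target is in the smallest group, the vote can receive $k-1$ counterexamples.

Now repeat concepts so that all groups have the same number of entries. The first query is the empty set. One counterexample reveals the group, and at most one more reveals the person.

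Here the right weights are easy to see. In general a single list must serve every sequence of counterexamples, and different sequences may call for different weights.

### 1.2 Earlier work

Littlestone (1988) characterizes the optimal number $d$ of counterexamples and shows that the unweighted majority vote can be far from optimal. Hanneke, Livni, and Moran (2021) attain $O(d)$ using majorities of concepts, but they choose the voters as learning proceeds. Lyu (2025) applies halving to lists that depend on the data. Zhang (2026) studies fixed priority orders on hypotheses, with bounds exponential in $d$. We know of no published bound nearly linear in $d$ for a vote whose weights are fixed in advance. In probabilistic sequence prediction, Ryabko (2016) shows that priors confined to the given class can fail. Theorem 2 is a result of that kind for queries.

Hegedüs (1995) gives a combinatorial parameter that determines the number of membership queries to within a factor of $\log N$. Our question concerns the more special obstruction used by Angluin, with the loss measured in terms of the size of a concept. We have not found this question in the literature.

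## 2. Equivalence queries

In this section a query may be any subset of $U$. For a nonempty class $V$, let $d(V)$ be the least worst-case number of counterexamples received by an algorithm that identifies every member of $V$. This is the Littlestone dimension of $V$. Put $d(\emptyset)=-1$ and $d=d(C)\ge1$.

**Theorem 1** *Every class $C$ has an indexing under which the majority vote receives fewer than $4d\log(12d)$ counterexamples for every target in $C$.*

We first construct weights that have the required behavior but may be negative. We then show that negative weights can be removed without changing any vote.

### 2.1 Samples and their levels

We use two properties of the dimension. First, it does not increase on passing to a subclass. Second, if a nonempty class $V$ is divided according to membership of an element $x$, at least one part has dimension less than $d(V)$. Otherwise an adversary could return $x$ in reply to the first query and then force $d(V)$ more counterexamples.

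A *sample* is a set of pairs $(x,b)$ with $x\in U$ and $b\in\{0,1\}$. We allow contradictory samples, and write $S+(x,b)$ for $S\cup\{(x,b)\}$. A subset $h$ of $U$ is identified with the sample that lists its characteristic function. Thus $S\subseteq h$ means that $h$ agrees with $S$. Let $C_S$ consist of the concepts that agree with $S$, and call $S$ *realizable* if $C_S$ is nonempty.

Put $\ell=2d+1$. The *level* $v(S)$ is $-1$ if $S$ has an unrealizable subset of size at most $\ell$. Otherwise,
$$v(S)=\min\{\,2d(C_T)+|T| \;:\; T\subseteq S,\ |T|\le 2d\,\}.$$
Levels do not increase when a sample is enlarged. Realizable samples have nonnegative level, and $v(\emptyset)=2d$.

The use of locally realizable hypotheses follows Chase and Freitag (2020). Trading dimension against the number of prescribed labels is in the spirit of the irreducibility of Ghazi, Golowich, Kumar, and Manurangsi (2021) and the ranks of Moran and Yan (2026).

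**Lemma 1** *If $v(S)\ge0$ and $x\in U$, then $v(S+(x,b))<v(S)$ for at least one value of $b$.*

PROOF: Let $T$ attain the minimum defining $v(S)$. Choose $b$ so that $T'=T+(x,b)$ satisfies $d(C_{T'})<d(C_T)$. Note that $|T'|\le\ell$. If $T'$ is unrealizable, then $S+(x,b)$ has level $-1$. Otherwise
$$2d(C_{T'})+|T'|\le v(S)-1.$$
In particular $|T'|\le2d$, so $T'$ shows that $S+(x,b)$ has level less than $v(S)$. ■

Let $H$ be the collection of subsets $h$ of $U$ with $v(h)\ge0$. For each $h\in H$, fix a sample $K_h\subseteq h$ that attains the minimum defining $v(h)$. We call it the *key* of $h$. Then $|K_h|\le2d$ and $v(K_h)=v(h)$.

**Lemma 2** *Let $h\in H$. A sample that contains $K_h$ and a pair not in $h$ has level less than $v(h)$.*

PROOF: Let the pair be $(x,b)$. The sample $K_h+(x,1-b)$ lies between $K_h$ and $h$, so it has level $v(h)$. By Lemma 1, $K_h+(x,b)$ has smaller level. ■

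### 2.2 Signed weights

Fix a positive integer $m$, and put
$$n_j=m+\ell(2d-j)\quad(0\le j\le 2d),\qquad M=4n_0.$$
We assign an integer $a_h$ to every subset $h$ of $U$, with $a_h=0$ outside $H$. The weight of a sample is
$$f(S)=\sum_{h\supseteq S}a_h.$$
The integers are chosen so that
$$f(K_h)=M^{v(h)}\qquad\text{for every }h\in H.\tag{1}$$
By Lemma 2, every set other than $h$ that agrees with $K_h$ has smaller level than $h$. Hence (1) determines the integers $a_h$ in order of increasing level. A sample of level $-1$ has weight zero, since no member of $H$ contains it.

For illustration, let $C$ consist of $N\ge4$ singletons covering $U$. Each singleton gets weight $M$, and the empty set gets weight $M^2-NM$, which is negative for large $N$. Nevertheless, a sample of $i$ negative examples has weight $M^2-iM$, which is positive when $i$ is small. The next lemma shows that this cancellation occurs in every class.

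**Lemma 3** *Suppose $v(S)=j\ge0$ and $|S|\le n_j$. Then $0\le f(S)\le2M^j$. If $S$ is realizable, then $f(S)\ge1$.*

PROOF: We use the following way to *split* a sample $A$ by a sample $T=\{(x_1,b_1),\ldots,(x_k,b_k)\}$. Let
$$A_i=A\cup\{(x_1,b_1),\ldots,(x_{i-1},b_{i-1}),(x_i,1-b_i)\}.$$
A set that agrees with $A$ agrees with exactly one of $A\cup T,A_1,\ldots,A_k$. Therefore
$$f(A)=f(A\cup T)+\sum_{i=1}^k f(A_i).\tag{2}$$

The proof is by induction on $j$. Call a sample *minor* if its level is less than $j$ and its size is at most $n_j+\ell$. A minor sample either has level $-1$ or is covered by the induction hypothesis. Its weight therefore lies between $0$ and $2M^{j-1}$, and is at least 1 if the sample is realizable. This also holds for $j=0$, when all minor samples have level $-1$.

By Lemma 1, for each $x$ we can choose a label $h(x)$ such that
$$v(S+(x,1-h(x)))<j.$$
The resulting set $h$ agrees with $S$, because adding a pair already in $S$ does not change its level. Hence $v(h)\le j$. Moreover, any sample containing $S$ and a pair not in $h$ has level less than $j$. There are two cases.

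*Case 1: $v(h)<j$.* There is a sample $T\subseteq h$ with $|T|\le\ell$ and $v(T)<j$. It is either the key of $h$ or a small unrealizable subset of $h$. Split $S$ by $T$. There are at most $\ell+1$ pieces, and all of them, including $S\cup T$, are minor. By (2),
$$0\le f(S)\le 2(\ell+1)M^{j-1}\le2M^j.$$
If $S$ is realizable, then so is one of the pieces, and $f(S)\ge1$.

*Case 2: $v(h)=j$.* Split $S$ by $K_h$, and also split $K_h$ by $S$. By (1) and (2),
$$f(S)=f(S\cup K_h)+X,\qquad M^j=f(S\cup K_h)+Y.$$
Here $X$ is the total weight of at most $2d$ samples, which are minor by the choice of $h$. Likewise $Y$ is the total weight of at most $|S|\le n_0$ samples, which are minor by Lemma 2. Thus
$$0\le X\le4dM^{j-1}\le M^j,\qquad 0\le Y\le2n_0M^{j-1}=M^j/2.$$
It follows that $f(S)=M^j+X-Y$ is positive and at most $2M^j$. Since it is an integer, it is at least 1. ■

### 2.3 A nearly optimal indexing

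PROOF OF THEOREM 1: Take $m=\lceil4d\log(12d)\rceil$, and construct the weights above. Choose an integer $c$ larger than every $|a_h|$. The indexing lists each subset $h$ of $U$ exactly $c+a_h$ times.

Suppose the labelled counterexamples so far form the sample $S$, and the next one is $(x,b)$. The element $x$ does not occur in $S$, since all retained entries are correct on the elements of $S$. For either label $b'$, the number of retained entries that give $x$ the label $b'$ is
$$c\,2^{|U|-|S|-1}+f(S+(x,b')).$$
The first term is the same for both labels. Since the vote was wrong, we have $f(S+(x,b))\le f(S+(x,1-b))$. These two weights add up to $f(S)$, so
$$f(S+(x,b))\le f(S)/2.$$

If the vote received $m$ counterexamples, they would form a realizable sample $S$ of size $m$. Lemma 3, applied to $S$ and to the empty sample, would give
$$1\le f(S)\le2^{-m}f(\emptyset)\le2^{-m}\cdot 2M^{2d}.$$
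However, $m\le16d^2$, so $M=4m+16d^2+8d<(10d)^2$. Since $1.2^4>2$,
$$2M^{2d}<2(10d)^{4d}<(12d)^{4d}\le2^m.$$
This contradiction shows that there are at most $m-1$ counterexamples, and Theorem 1 follows. ■

The integer $c$ may be as large as we like. The distribution of voters can therefore be arbitrarily close to uniform on all subsets of $U$.

### 2.4 A lower bound for proper indexings

In Section 1.1 it was enough to repeat members of the class. In general, repetition may not improve the bound $\log N$ by more than a constant factor. The proof places a random structure on each edge of a sparse hypergraph, a method due to Nešetřil and Rödl (1978).

**Theorem 2** *For infinitely many $N$ there is a class of $N$ concepts with $d\le3$ such that, under every proper indexing, the majority vote can receive more than $(\log N)/10$ counterexamples.*

PROOF: Let $k\ge1$ and $r=3^k$. Choose a prime $p$ with $r^5\le p\le2r^5$. The concepts are named by the $N=rp$ pairs in $\{0,\ldots,r-1\}\times\mathbb Z_p$. A *line* is a set of names of the form $\{(i,ai+b):0\le i<r\}$. There are $p^2$ lines, and two lines share at most one name.

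Write each $i$ with $k$ ternary digits. For each line $e$ we shall choose a string $\sigma_e\in\{0,1,2\}^k$. Let $e_j$ consist of the names on $e$ whose first coordinate begins with the first $j$ digits of $\sigma_e$. Thus $e_0=e$, and $e_j$ is one of the three thirds of $e_{j-1}$.

The universal set has elements $u_{e,0},\ldots,u_{e,k}$ for each line $e$. The element $u_{e,0}$ belongs to exactly the concepts on $e$. For $j\ge1$, the element $u_{e,j}$ belongs to exactly the concepts in $e_{j-1}-e_j$. Distinct names give distinct concepts, since some line contains one name and not the other.

To see that $d\le3$, always query the set of counterexamples received so far, beginning with the empty set. All counterexamples are then positive. A concept contains at most two elements associated with any one line, and elements from two different lines determine it. Three counterexamples therefore suffice.

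A proper indexing gives a positive weight to each concept. Call a line *light* if it has at most half of the total weight. Lines of equal slope are disjoint, so at least $p^2-p$ lines are light. For each line $e$, let $\lambda_e$ be the ternary string found by repeatedly choosing the lightest third, breaking ties by the least digit.

The light lines and the strings $\lambda_e$ are determined by the signs of $F\le2rp^2$ linear forms in the $N$ weights. These forms do not depend on the strings $\sigma_e$. By the standard count of the faces of a hyperplane arrangement, the number of possible sign vectors, zeros included, is at most
$$\sum_{i\le N}2^i\binom Fi\le(2F+1)^N\le r^{14rp}.$$

Choose the strings $\sigma_e$ independently and uniformly. For a fixed sign vector, the probability that no light line has $\sigma_e=\lambda_e$ is at most $\exp(-p(p-1)/r)$. Since $p-1>14r^2\ln r$, the sum of these probabilities is less than 1. We can therefore fix the strings so that every proper indexing has a light line $e$ with $\sigma_e=\lambda_e$.

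Given the indexing, take such a line, and let the target be the one concept in $e_k$. As $e$ is light, $u_{e,0}$ is a positive counterexample to the first vote. It leaves the concepts in $e_0$.

When the remaining concepts are those in $e_{j-1}$, at least two thirds of their weight votes for $u_{e,j}$. This element is then a negative counterexample, and it leaves $e_j$. The vote receives $k+1$ counterexamples, while $\log N\le1+6k\log3<10(k+1)$. ■

## 3. Membership queries

Suppose now that every concept has at most $w$ elements. Let $Q$ be the optimal worst-case number of membership queries for $C$, and let $s$ be the number of concepts in its largest sunflower. We ask how much larger than $s$ the number $Q$ can be.

### 3.1 Weighted sunflowers

A *weighted sunflower with core $P$* assigns nonnegative weights to the concepts that properly contain $P$. For each element outside $P$, the concepts containing it must have total weight at most 1. Let $\rho$ be the largest total weight of a weighted sunflower in $C$.

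Knop, Lovett, McGuire, and Yuan (2021) use the same linear program in a greedy algorithm, whose loss is logarithmic in the number of sets. The following argument depends only on their size.

**Theorem 3** *For every class, $\rho-1\le Q\le w\rho$. The factor $w$ cannot be reduced.*

PROOF: For the lower bound, take a weighted sunflower of total weight $\rho$, and answer *yes* exactly on its core. Each query eliminates weight at most 1. No single concept has weight more than 1, so at least two concepts remain after fewer than $\rho-1$ queries.

The algorithm for the upper bound works in phases. Let $P$ be the set of positive elements found so far, initially empty. If no concept properly contains $P$, output $P$. Otherwise, linear programming duality gives numbers $y_x\ge0$ for $x\notin P$, with sum at most $\rho$, such that
$$\sum_{x\in L-P}y_x\ge1\qquad\text{for every concept }L\supsetneq P.$$

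Order the elements outside $P$ so that $y_1\ge y_2\ge\cdots\ge y_n$, and put $y_{n+1}=0$. Query them in this order, and let $z_i$ be the number of positive elements among the first $i$. End the phase at the first $i\ge1$ with $i\le\rho z_i$.

If $L_*\ne P$, such an $i$ exists. Otherwise we would have
$$1\le\sum_i(y_i-y_{i+1})z_i<\frac1\rho\sum_i(y_i-y_{i+1})\,i=\frac1\rho\sum_i y_i\le1.$$
This $i$ is at most $\rho(w-|P|)$. Hence, if the phase has not ended after $\lfloor\rho(w-|P|)\rfloor$ queries, or the list is exhausted, the algorithm outputs $P$. The completed phases have used at most $\rho|P|$ queries, so the total is at most $w\rho$.

Finally, take $w$ disjoint blocks of $b\ge2$ elements, and let a concept contain one element from each block. Here $\rho=s=b$. An adversary that answers *no* whenever it can forces $w(b-1)$ queries. Thus $Q/\rho$ tends to $w$ as $b$ grows. ■

### 3.2 Hard classes without sunflowers

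Ordinary sunflowers also give an upper bound. Among the concepts properly containing $P$, choose a maximal collection whose parts outside $P$ are disjoint. These parts have at most $sw$ elements in all, and they meet every concept properly containing $P$. Hence $\rho\le sw$, and
$$Q\le sw^2.$$
This is essentially the proof of the sunflower lemma of Erdős and Rado (1960), read as an algorithm.

One might expect a loss close to $w$, as in Theorem 3. An algorithm need never receive more than $w$ positive answers, so
$$N\le\sum_{i\le w}\binom Qi.$$
A bound $Q=O(sw)$ would thus give $N\le(O(s))^w$, which implies the conjecture of Erdős and Rado. A bound $Q=O(sw\log w)$ would give $N\le(O(s\log w))^w$. This last inequality is the improved sunflower lemma of Alweiss, Lovett, Wu, and Zhang (2021), as sharpened by Rao (2020) and by Bell, Chueluecha, and Warnke (2021).

Both proposed bounds on $Q$ are false. In the next theorem, a set given as input to a query must belong to the class. A restricted query returns no counterexample.

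**Theorem 4** *For every sufficiently large $w$ there is a class of concepts of size at most $w$, containing no sunflower of three concepts, whose identification requires $\Omega(w^{3/2}/\log^2w)$ queries. This holds even if membership, equivalence, subset, disjointness, exhaustiveness, and restricted superset queries are all available.*

We use the cheat sheets of Aaronson, Ben-David, and Kothari (2016). Balodis, Ben-David, Göös, Jain, and Kothari (2021) also use cheat sheets to make partial assignments contradict one another. The additional difficulty here is that every label the adversary reveals becomes part of the target, which must remain small.

PROOF: Let $t=2^j$ with $j\ge3$, and let $k=4j$.

*Boards.* A board has $t$ rows. Each row has $t^2$ cells, and each cell has $t$ positions. A labelling gives some positions the label 0 or 1 and leaves the others blank. We distinguish two types of labelling.

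- In type 0, every row has a cell whose positions are all labelled 0.
- In type 1, some row has a position labelled 1 in each of its cells.

A labelling of type 0 and a labelling of type 1 always give opposite labels to some position. In particular, no labelling has both types.

*The concepts.* A *configuration* is a labelling of $2k$ boards in which every board has a type and at most $5kt^2$ positions are labelled in all. Its *address* is the string of its $2k$ types. There are at most $(4kt^4+1)^{5kt^2}$ configurations, so we may give them distinct binary codes of a common length $D=O(t^2\log^2t)$.

For each string in $\{0,1\}^{2k}$, introduce a *sheet* of $D$ new positions. Extend each configuration by writing its code on the sheet for its address. All other sheets stay blank.

For every position $z$, on a board or a sheet, the universal set has three elements $z^*,z^0,z^1$. It also has two special elements $u$ and $u'$. An extended configuration $g$ defines the concept
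$$L_g=\{u\}\cup\{z^*,z^{g(z)}:z\text{ is labelled by }g\}.$$
Each concept has $O(t^2\log^2t)$ elements.

*There is no sunflower of three concepts.* Two distinct extended configurations give opposite labels to some position $z$. If their addresses differ, this happens on a board. If their addresses agree, it happens on their common sheet.

The intersection of their concepts contains $z^*$, but neither $z^0$ nor $z^1$. A third member of a sunflower would contain $z^*$, and hence one of $z^0$ and $z^1$. It would share that element with exactly one of the first two concepts, which is impossible.

*The adversary on the boards.* Initially all board positions are undecided. A cell is *untouched* if all its positions are undecided. When a membership query concerns an undecided board position $z$, the adversary applies the first of these rules that fits.

1. If the cell of $z$ is the only untouched cell in its row, label that whole cell 0.
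2. If $z$ is the only undecided position in its cell, label it 1.
3. Otherwise declare $z$ blank.

Membership queries about board positions are answered according to these decisions.

*The other answers.* Membership queries about $u$ and $u'$ are answered *yes* and *no*, respectively. Disjointness queries receive the counterexample $u$, and exhaustiveness queries receive $u'$, as in Angluin's double sunflower. Each remaining query *spoils* one address.

- A membership query about a sheet is answered *no*. It spoils the address of that sheet.
- An equivalence or subset query with $L_g$ receives a counterexample $z^*$ from the sheet of $g$. It spoils the address of $g$.
- A restricted superset query with $L_g$ is answered *no*. It spoils the address of $g$.

Any configuration that respects the decisions on the boards and has an unspoiled address is consistent with all the answers.

*Two concepts remain.* Suppose fewer than $kt^3$ queries have been made. Every board can be completed to type 0. Indeed, each row either has a cell labelled 0 already or has an untouched cell that can be so labelled.

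A board with an untouched cell can also be completed to type 1. Rule 1 has not been used in the row of that cell, so every cell in the row has either a 1 or an undecided position. We add a 1 to each cell of the row that needs one. In both completions, all other undecided positions are left blank.

A board has $t^3$ cells, and a query touches at most one cell. At least $k+1$ boards therefore have an untouched cell. Choosing their types freely produces at least $2^{k+1}=2t^4$ addresses.

These completions obey the limit on labels. Each board has at most $t^2$ zeros and at most $t^2$ added ones. Each use of Rule 2 requires queries to all $t$ positions of a cell, so that rule has assigned fewer than $kt^2$ ones. The total is at most $2k\cdot2t^2+kt^2=5kt^2$.

Fewer than $kt^3\le\frac32t^4$ addresses are spoiled, so at least two concepts remain. Identification therefore requires at least $kt^3$ queries.

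Given $w$, choose the largest $t$ for which the bound on the size of the concepts is at most $w$. Then $t=\Theta(\sqrt w/\log w)$ and $kt^3=\Omega(w^{3/2}/\log^2w)$, which proves Theorem 4. ■

Superset queries with counterexamples cannot be added to Theorem 4. An algorithm can always query an inclusion-minimal concept containing the positive elements seen so far. A *yes* identifies the target and a *no* supplies a new element, so $w+1$ queries suffice.

## 4. Summary, remarks, and open questions

Table 1 collects the results. Its last column records what can be forced in some class.

*Table 1.* The two general methods, with different choices of weights.

| method | guarantee for every class | lower bound in some class |
|---|---|---|
| majority vote, best proper indexing | $\log N$ counterexamples | $(\log N)/10$, with $d\le3$ |
| majority vote, best indexing | $4d\log(12d)$ counterexamples | $d$ |
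| weighted sunflowers | $Q\le w\rho$ | $Q\ge w(\rho-1)$ |
| ordinary sunflowers | $Q\le sw^2$ | $Q=\Omega(w^{3/2}/\log^2w)$, with $s=2$ |

Two gaps remain. We do not know whether the factor $\log d$ in Theorem 1 is necessary. We also have not determined the exponent of $w$ for classes without a sunflower of three concepts, which lies between $3/2$ and 2. Could $sw+w^{3/2}$ be the right order for all $s$, apart from logarithmic factors?

Theorem 1 bounds counterexamples and does not bound computation time. It also uses the fact that the vote discards entries only in response to counterexamples, since Lemma 3 controls only short samples. It would be interesting to know whether a nearly linear bound survives when the vote must take every correctly classified example into account as well.
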